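# Independent Punishment in Resource-Sharing Games with Fair Reward Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a game in which each of $m$ players picks $r$ out of $n$ resources and the reward of a resource is split equally among its users. The other players can hold a given player to the worst-case (maximin) reward if they share secret randomness. We ask how close they can come by randomizing independently, as punishers in a repeated game must. We give an algorithm that comes within a factor $57/55<1.0364$ for all $m,n,r$ and all mean rewards. Six players on six identical resources force a factor above $1.0352$, so the optimal constant is determined to within $0.0012$. The largest ratio is $1+\Theta(1/r)$ as a function of $r$, and it equals $3(13-\sqrt{57})/16$ for $m=3$, $r=1$. For $r=1$, finding the optimal independent punishment is strongly NP-hard but has a polynomial-time approximation scheme.

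## I. Introduction

We work in the model of Wijewardena and Neely [1]. There are $m\ge2$ players and $n$ resources with mean rewards $E_1,\dots,E_n>0$. All players simultaneously pick $r$ resources each, where $1\le r\le n$, and those who pick the same resource get equal shares of its reward. The $N=m-1$ players other than player 1 are called *opponents* and are indexed by $[1:N]$.

A randomized choice matters only through its vector of marginal probabilities. This vector lies in $\Delta_{n,r}=\{\boldsymbol p\in[0,1]^n:\sum_kp_k=r\}$, and Madow's sampling technique [2] realizes every point of this set.

### A. Worst-Case Value

The possible load vectors of the opponents form the set $\mathcal J=\{\boldsymbol x\in[0:N]^n:\sum_kx_k=Nr\}$. The quantity computed and learned in [1] is

$$f^{\text{worst},*}=\max_{\boldsymbol p\in\Delta_{n,r}}\ \min_{\boldsymbol x\in\mathcal J}\ \sum_{k=1}^n\frac{E_kp_k}{1+x_k}.\tag{1}$$

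One motivation given in [1] is that (1) measures how severely a player can be punished in a repeated game. In (1), however, the opponents respond to $\boldsymbol p$. A punishment must work against a player who responds to it. To enforce (1) in this order of play, the opponents generally need a joint lottery hidden from player 1.

### B. Independent Punishment Value

In the folk theorem [3], punishers randomize independently. An *independent profile* is an $N\times n$ matrix $\boldsymbol Q$ with rows in $\Delta_{n,r}$. We write $\boldsymbol q_k$ for its $k$-th column. If $X$ is a sum of independent Bernoulli variables with means $\boldsymbol a=(a_1,\dots,a_D)$, then $\frac1{1+X}=\int_0^1(1-t)^Xdt$ gives

$$g(\boldsymbol a):=\mathbb E\Big\{\frac1{1+X}\Big\}=\int_0^1P_{\boldsymbol a}(t)\,dt,\qquad P_{\boldsymbol a}(t)=\prod_{i=1}^D(1-a_it).\tag{2}$$

The threat point of player 1 is therefore

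$$f^{\text{ind}}=\min_{\boldsymbol Q}\ \max_{\boldsymbol p\in\Delta_{n,r}}\ \sum_{k=1}^np_kE_k\,g(\boldsymbol q_k)\ \ge\ f^{\text{worst},*}.\tag{3}$$

Let $\rho_r$ be the supremum of $f^{\text{ind}}/f^{\text{worst},*}$ over all $m$, $n$ and $\boldsymbol E$. Our question is how large $\rho_r$ is.

### C. Related Work

The work of [1] learns (1) from bandit feedback and solves it explicitly for $m=3$, $r=1$ and for generic instances with $m=2$. It does not consider (3).

Values of the form (3) are the team-maxmin values of von Stengel and Koller [4]. In general games, the multiplicative loss from independence, called the price of uncorrelation, can be exponential in the number of players [5]. The additive version is studied in [6].

The closest work to ours is that of Orzech and Rinard [7]. For a team routing traffic against interceptors, they show that the price grows linearly in the smaller of the team size and the minimum cut. Jiang et al. [8] study the analogous loss for defenders in security games. Piliouras et al. [9] find the independent minmax cost on identical resources with convex monomial costs, where it equals the cost of the fully mixed equilibrium. These results concern other payoff structures, and we know of no earlier study of $\rho_r$.

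Computing threat points is NP-hard in general three-player games [10], for which a quasi-polynomial additive approximation is known [11]. The reduction in [10] encodes a graph in the payoffs. It does not apply to the present game, which is symmetric and specified by $n$ rewards.

### D. Background on the Techniques

Hoeffding [12] showed that, for a fixed total, equal Bernoulli means maximize the expectation of a convex function of the sum. This suggests that few opponents should randomize on each resource, which leads to a packing problem with a penalty for splitting items.

Our algorithm uses a greedy step in the style of Ryser [13] and a filling step resembling McNaughton's rule [14] and Walker's alias method [15]. The lower bound uses a weight function of the kind familiar in bin packing [16]. The approximation scheme combines Poisson approximation, as used for anonymous games [17], with the dynamic program of [18].

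### E. Contributions

We prove

$$1.0352<\rho_1\le\sup_r\rho_r\le\frac{57}{55}<1.0364,\qquad 1+\frac1{80r}\le\rho_r\le1+\frac1{3r}.$$

The upper bounds are constructive and hold resource by resource (Theorem 1). We solve the case of $m$ identical resources with $r=1$ (Theorem 2), find the exact worst ratio for $m=3$, $r=1$ (Theorem 3), and show that the order $1/r$ is optimal (Theorem 4). For $r=1$, we show that $f^{\text{ind}}$ has a polynomial-time approximation scheme, but no fully polynomial one unless P = NP (Theorem 5). We do not determine $\sup_r\rho_r$ exactly.

### F. Notation

We write $[a:b]=\{a,a+1,\dots,b\}$ and $x^+=\max\{x,0\}$. Let $\ell$ be the piecewise linear interpolation of $1/(1+x)$ at the nonnegative integers. It is convex and strictly decreasing. For every integer $J\ge1$ and every $x\ge0$,

$$\ell(x)\ge\frac{2J-x}{J(J+1)},\quad\text{with equality for }x\in[J-1,J].\tag{4}$$

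For $\boldsymbol a\in[0,1]^D$, define the *mass* $M(\boldsymbol a)=\sum_ia_i$, the *strength* $S(\boldsymbol a)=2(1-g(\boldsymbol a))$, and the *waste* $L(\boldsymbol a)=M(\boldsymbol a)-S(\boldsymbol a)$. A single entry $a$ has strength $a$ and no waste.

## II. Punishment Algorithm

We need four lemmas. The first describes what correlated opponents can do. Let $\mathcal X=\{\boldsymbol x\in[0,N]^n:\sum_kx_k=Nr\}$.

**Lemma 1.** $f^{\text{worst},*}=\min_{\boldsymbol x\in\mathcal X}\max_{\boldsymbol p\in\Delta_{n,r}}\sum_kp_kE_k\ell(x_k)$.

*Proof.* By the minimax theorem, (1) is the minimum of $\max_{\boldsymbol p}\sum_kp_kE_k\mathbb E\{\ell(X_k)\}$ over random $\boldsymbol X\in\mathcal J$. If $\boldsymbol X$ has mean $\boldsymbol x$, then $\boldsymbol x\in\mathcal X$ and $\mathbb E\{\ell(X_k)\}\ge\ell(x_k)$. Conversely, the fractional parts of any $\boldsymbol x\in\mathcal X$ have an integer sum. Applying Madow's sampling to them gives $\boldsymbol X\in\mathcal J$ with mean $\boldsymbol x$ and $X_k\in\{\lfloor x_k\rfloor,\lceil x_k\rceil\}$, which attains equality. ∎

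We say that $\boldsymbol a$ *covers* $y\ge0$ if $\int_0^1(1-t)^jP_{\boldsymbol a}(t)\,dt\le\ell(y+j)$ for all integers $j\ge0$. In that case $g(\boldsymbol a)\le\ell(y)$, and $(\boldsymbol a,1)$ covers $y+1$. Increasing entries preserves covering.

**Lemma 2.** Let $\boldsymbol a\in[0,1]^D$ have mass $M$, strength $S$ and waste $L$.

(a) We have $P_{\boldsymbol a}(t)\le e^{-Mt}$. Replacing two entries by their sum, if it is at most 1, does not decrease $S$.

(b) We have $L\ge\frac23a_1(M-a_1)$, with equality if $D\le2$.

(c) If $S\le1$, then $L\le(D-1)/3$.

(d) If $s\in[0,1]$ and $S\ge s$, then $\boldsymbol a$ covers $s$.

(e) Let $N\ge2$, $h\le1$ and $\alpha,\beta\ge0$. The vector $(1-\alpha,1-\beta,1,\dots,1)$ of length $N$ covers $N-h$ if

$$\alpha+\beta+\frac{2\alpha\beta}{N-1}\le h.\tag{5}$$

*Proof.* (a) Use $1-at\le e^{-at}$ and $1-(a+b)t\le(1-at)(1-bt)$.

(b) Telescoping gives

$$\psi(t):=\frac{1-P_{\boldsymbol a}(t)}t=\sum_ia_i\prod_{l<i}(1-a_lt),\qquad S=\int_0^12t\,\psi(t)\,dt.\tag{6}$$

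Now $M-\psi(t)\ge a_1(M-a_1)t$, with equality if $D\le2$. Integrate against $2t\,dt$.

(c) The case $D=1$ is trivial. For $D=2$, having $a_1a_2>1/2$ would give $S\ge2\sqrt{a_1a_2}-\frac23a_1a_2>\sqrt2-\frac13>1$. Hence $L\le1/3$.

For $D\ge3$, let $A(M)=\int_0^1e^{-Mt}dt$. Then $A(M)\ge g(\boldsymbol a)\ge1/2>A(5/3)$, so $M<5/3$. Also $L\le M-2+2A(M)$. The right side is nondecreasing in $M$ and is below $2/3$ at $M=5/3$.

(d) Both $\psi$ and $(1-t)^j$ are nonincreasing. Chebyshev's integral inequality for the probability measure $2t\,dt$ gives

$$\int_0^1(1-t)^j(1-P_{\boldsymbol a}(t))\,dt\ge\frac{S}{(j+1)(j+2)}\ge\ell(j)-\ell(j+s).$$

(e) With $J=N+j$, we have

$$\int_0^1(1-t)^{J-2}(1-t+\alpha t)(1-t+\beta t)\,dt=\frac1{J+1}+\frac{\alpha+\beta+2\alpha\beta/(J-1)}{J(J+1)}.$$

By (4) and (5), this is at most $\ell(J-h)$. ∎

The next two lemmas bound the mass needed to reach a given strength. They are proved in Appendices A and B.

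**Lemma 3.** Let $\kappa=55/2$ and $u\in(0,1)$. Let $a_i=\phi_ic_i$, where $c_i\in(0,u]$, $\phi_i\in[0,1]$, and $\phi_i=1$ for all but at most two indices. If $S(\boldsymbol a)\le1-u$, then

$$\kappa\big(M(\boldsymbol a)-(1-u)\big)<2+\sum_i\phi_i.$$

**Lemma 4.** Let $\kappa=55/2$, $u\in(0,1)$, $\boldsymbol a\in[0,1]^D$ and $\mu=M(\boldsymbol a)-a_1$. If $S(\boldsymbol a)\le1-u$, then

$$\kappa\big(M(\boldsymbol a)-(1-u)\big)<5+\mu/u.$$

The algorithm gives each resource a demand $y_k$ and builds a column that covers it. A positive demand consists of $\lceil y_k\rceil$ *items*: $\lceil y_k\rceil-1$ *unit items* of size 1, and a *last item* of size $y_k-\lceil y_k\rceil+1\in(0,1]$. Giving an item of resource $k$ to opponent $i$ means setting $q_{ik}$ to its size. By Lemma 2(d), a demand is covered when its items go to distinct opponents.

We call $k$ *large* if $y_k>1$ and *critical* if $y_k>N-1$. Both terms refer to the current values of $\boldsymbol y$ and $N$.

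**Algorithm 1** (input: $\boldsymbol x\in\mathcal X$ and $\kappa>0$)

1. **Demands.** Define $y_k\in[0,x_k]$ by $\ell(y_k)=\min\{1,(1+1/\kappa)\ell(x_k)\}$. Set $\boldsymbol Q=\boldsymbol 0$.

2. **Peeling.** While at least $r$ resources are large and at most $r$ are critical, let opponent $N$ pick the $r$ resources of largest demand with probability 1. Decrease these demands and $N$ by 1.

3. **Packing**, if fewer than $r$ resources are now large.
   - Give each remaining opponent $r$ *slots*. For each large resource, put its last item in a slot of opponent 1 and its unit items in slots of distinct other opponents.
   - Fill the free slots with the other positive demands, largest first. Call the resources with positive demand that are left over *deferred*.
   - A slot holding an item of size $\sigma$ has *gap* $1-\sigma$. List the slots opponent by opponent, starting with opponent 1.
   - Pour the gaps in this order, continuously, into one deferred resource $k$ at a time. Mass poured from a slot of opponent $i$ is added to $q_{ik}$. Move to the next deferred resource when $S(\boldsymbol q_k)=y_k$.

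4. **Trimming**, if instead at least $r$ resources are large.
   - Give the items of each noncritical resource to distinct remaining opponents. In the remaining rows, set every entry of each critical column to 1.
   - Scan these rows and the critical columns in order, continuously lowering the current entry. Move to the next row when the row sum reaches $r$. Move to the next column when the amounts $\alpha,\beta$ removed from it by its first and second visitors satisfy (5) with equality for $h=N-y_k$.

5. Increase entries within $[0,1]$ until every row sums to $r$.

Each stopping point solves a linear equation, so the algorithm uses polynomially many arithmetic operations.

### A. Analysis of the Algorithm

**Theorem 1.** Let $\kappa=55/2$ or $\kappa=3r$. For every $\boldsymbol x\in\mathcal X$, Algorithm 1 returns an independent profile with

$$g(\boldsymbol q_k)\le(1+1/\kappa)\,\ell(x_k)\quad\text{for all }k\in[1:n].$$

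Consequently, $\rho_r\le\min\{57/55,\ 1+1/(3r)\}$.

*Proof.* The last assertion follows from the first and Lemma 1. For the first, it suffices to show that, before step 5, all row sums are at most $r$ and every column covers its demand.

If $y_k>0$, apply (4) with $J=\lceil y_k\rceil$ to both $y_k$ and $x_k$. This gives $2J-y_k\ge(1+1/\kappa)(2J-x_k)$, that is, $(\kappa+1)x_k\ge\kappa y_k+2\lceil y_k\rceil$. The last inequality also holds when $y_k=0$. Summing over $k$ gives

$$\kappa\Big(Nr-\sum_ky_k\Big)\ge2\sum_k\lceil y_k\rceil-Nr.\tag{7}$$

A peeling iteration leaves the left side of (7) unchanged and lowers the right side by $r$. The resources it picks are large and include all critical ones, so it preserves $\boldsymbol y\in[0,N]^n$. A cover of the reduced demands extends to a cover of the original ones. We may therefore assume that peeling has ended and that (7) holds.

**Case 1: The algorithm packs.** Row sums are at most $r$ by construction. No entry exceeds 1, since the strength of a column is at least each of its entries. Only deferred resources can remain uncovered.

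Suppose the gaps run out while some deferred resource has $S(\boldsymbol q_k)<y_k$. Let $\mathcal D$ be the deferred set, and write $M_k=M(\boldsymbol q_k)$. All slots are full, so $\sum_k\lceil y_k\rceil=Nr+|\mathcal D|$. All gaps were used, so $\sum_{k\in\mathcal D}(M_k-y_k)=Nr-\sum_ky_k$. Thus (7) becomes

$$\kappa\sum_{k\in\mathcal D}(M_k-y_k)\ge Nr+2|\mathcal D|.\tag{8}$$

Moreover, $S(\boldsymbol q_k)\le y_k\le1$ for every $k\in\mathcal D$.

First let $\kappa=3r$, and let $D_k$ be the number of opponents who pour into $k$. The pouring opponent changes at most $N-1$ times, so $\sum_k(D_k-1)^+\le N-1$. By Lemma 2(c), the left side of (8) is at most $r(N-1)$, a contradiction.

Now let $\kappa=55/2$. Give each slot one unit of credit. A resource that receives a fraction $\phi$ of a positive gap receives $\phi$ credit from that slot. At most $Nr$ credit is distributed. To contradict (8), it is enough to prove

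$$\kappa(M_k-y_k)<2+C_k\quad\text{for all }k\in\mathcal D,\tag{9}$$

where $C_k$ is the credit of $k$. Fix $k\in\mathcal D$ and put $u=1-y_k$. If at most one opponent pours into $k$, then $M_k\le y_k$ and (9) holds without any credit. So assume that at least two do.

*Suppose no resource is large.* Every placed item has size at least $y_k$, so every gap is at most $u$. In particular $u>0$. Resource $k$ takes the entire gap of each slot it draws from, except possibly the first and the last. By Lemma 2(a), the vector of amounts drawn from the individual slots has strength at most $S(\boldsymbol q_k)\le1-u$. Lemma 3 gives (9).

*Suppose some resource is large.* Then $r\ge2$. The gaps of opponents $2,\dots,N$ are still at most $u$. Hence $u>0$, and the preceding argument applies unless opponent 1 pours into $k$.

At most one resource draws from both opponent 1 and another opponent. Reassign to it all $r$ credits of opponent 1, which no other resource needs. Also give it the unused credit of one slot holding a unit item. If it receives mass $\mu$ from the other opponents, then $C_k\ge r+1+\mu/u\ge3+\mu/u$. Lemma 4 gives (9).

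Thus every deferred resource reaches strength $y_k$, and it is covered by Lemma 2(d).

**Case 2: The algorithm trims.** Here $N\ge2$ and at least $r+1$ resources are critical. By (7),

$$\kappa\Big(Nr-\sum_ky_k\Big)\ge2N(r+1)-Nr=N(r+2).\tag{10}$$

In particular $(r+1)(N-1)<\sum_ky_k<Nr$, so $2\le N\le r$.

Each row sum starts at $r+1$ or more, and less than 1 is removed from each critical column. A row therefore cannot finish in the column in which it starts. So each column has at most two visitors, and the scan is well defined. By Lemma 2(e), all demands remain covered throughout.

Suppose the columns run out before all rows reach sum $r$. Then the sum of all entries exceeds $Nr$. By (5), this sum equals $\sum_ky_k+\sum_k2\alpha_k\beta_k/(N-1)$, and at most $N-1$ of the products $\alpha_k\beta_k$ are nonzero. With (10), some critical column satisfies

$$2\alpha\beta>N(r+2)/\kappa.$$

Since $\alpha+\beta\le1$, the left side is at most $1/2$. The right side exceeds $1/2$ if $\kappa=3r$, and also if $\kappa=55/2$ and $r\ge N\ge3$. If $\kappa=55/2$ and $N=2$, then $\alpha+\beta+2\alpha\beta\le1$ gives

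$$2\alpha\beta\le2-\sqrt3<16/55\le N(r+2)/\kappa.$$

Each case is a contradiction, so all rows reach sum $r$. ∎

Theorem 1 also strengthens the guarantee of [1]. The learning algorithm there has worst-case average reward at least $f^{\text{worst},*}-\mathcal O(\log T/\sqrt T)$. Asymptotically, it therefore earns at least $55/57>96.4\%$ of what player 1 could guarantee if the opponents were independent and both $\boldsymbol E$ and their mixed strategies were revealed in advance.

## III. Finding $f^{\text{ind}}$

We now treat three special cases, which show how sharp Theorem 1 is. We then consider computation.

### A. $r=1$, $n=m$, identical resources

For $m\ge3$, let $u_m\in(0,1)$ be the solution of

$$\int_0^1(1-ut)^{m-1}dt=\frac{1+u}2,\quad\text{that is,}\quad2\big(1-(1-u)^m\big)=mu(1+u).\tag{11}$$

It is unique because the integral decreases in $u$.

**Theorem 2.** Let $r=1$, $n=m\ge3$ and $E_k=1$ for all $k$. Then

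$$f^{\text{worst},*}=\frac{m+1}{2m},\qquad f^{\text{ind}}=\frac{1+u_m}2.$$

It is optimal for opponent $i$ to pick resource $i$ with probability $1-u_m$ and resource $m$ otherwise. For $m=6$ the ratio exceeds $1.0352$.

*Proof.* Lemma 1 gives $f^{\text{worst},*}=\ell(N/m)=(m+1)/(2m)$. Write $u=u_m$. In the stated profile, every column has $g=(1+u)/2$. We show that every profile has a column with $g\ge(1+u)/2$.

First,

$$\frac1m\le u\le\frac2{m+2}.\tag{12}$$

The left inequality follows from (11) and $(1-ut)^N\ge1-Nut$. The right one is equivalent to $(\frac m{m+2})^m\ge\frac4{(m+2)^2}$. This holds for $m=3$ by substitution, and for $m\ge4$ because $(\frac m{m+2})^m\ge e^{-2}>1/9$.

Define

$$\eta=\frac{mu-1}{1-2u}\ge0,\qquad\varphi(a)=a+\eta\min\{(a-u)^+,\,1-2u\}.$$

The minima in a row sum to at most $1-2u$. This is clear if at most one entry exceeds $u$, and otherwise it follows because the row sums to 1. So each row has total $\varphi$-weight at most $mu$, and some column $\boldsymbol a$ has weight at most $Nu=\varphi(1-u)$. Its entries are at most $1-u$. With $d=\sum_i(a_i-u)^+$, we get $M(\boldsymbol a)+\eta d\le Nu$.

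Put $\theta=1-d/(1-2u)$. We claim that $\theta\in[0,1]$ and

$$P_{\boldsymbol a}(t)\ge F_t(\theta):=\big[1-(1-u)t+\theta(1-2u)t\big](1-ut)^{\theta(N-1)}.\tag{13}$$

We use the fact that $1-at\ge(1-ut)^{a/u}$ for $a\le u$. This proves the claim when $d=0$.

If $d>0$, then

$$0\le M(\boldsymbol a)-u-d\le(N-1)u-(1+\eta)d=\theta(N-1)u,$$

so $\theta\in[0,1]$. Collect all excesses over $u$ in a single entry, which becomes $u+d$. This can only decrease $P_{\boldsymbol a}$. That entry contributes the bracket in (13). The other entries are at most $u$ and sum to at most $\theta(N-1)u$. This proves the claim.

Let $c=-(N-1)\ln(1-ut)$. The bracket in (13) is at most $1-ut$, and (12) gives $c(1-ut)\le(N-1)ut\le2(1-2u)t$. Hence

$$F_t''(\theta)\le ce^{-c\theta}\big[c(1-ut)-2(1-2u)t\big]\le0.$$

So $\int_0^1F_t(\theta)\,dt$ is concave on $[0,1]$. It equals $(1+u)/2$ at both endpoints, which gives $g(\boldsymbol a)\ge(1+u)/2$.

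Finally, at $u=0.20774$ we have $2(1-(1-u)^6)>1.50541$ and $6u(1+u)<1.50538$. Thus $u_6>0.20774$, and the ratio $\frac67(1+u_6)$ exceeds $1.0352$. ∎

### B. $r=1$, $m=3$

**Theorem 3.** For $m=3$ and $r=1$, the maximum of $f^{\text{ind}}/f^{\text{worst},*}$ over $n$ and $\boldsymbol E$ is $3(13-\sqrt{57})/16\approx1.0219$.

*Proof.* Let $v(a)=1-2a+\frac23a^2$. For $m=3$, equation (11) reads $v(u_3)=u_3$, so $u_3=(9-\sqrt{57})/4$. By Theorem 2, three identical resources attain the stated ratio. This ratio equals $1+1/\kappa$ for $\kappa=6/u_3^2$.

Run Algorithm 1 with this $\kappa$. The derivations of (7), (8) and (10) hold for any $\kappa$. Trimming requires $2\le N\le r$, so the algorithm packs, and no resource is large. If it fails, (8) holds.

A deferred resource $k$ receives at most two amounts, each from a gap of size at most $u=1-y_k$. If $M_k=0$, then (9) holds. Otherwise put $a=M_k/2$. By Lemma 2(b),

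$$1-v(a)\le S(\boldsymbol q_k)\le1-u.$$

Hence $a\le u\le v(a)$, which gives $a\le u_3$. On $(0,u_3]$ we have $v(a)\ge a$ and $v'(a)\ge-2$, so $a^3v(a)$ is increasing and at most $u_3^4$. Therefore

$$2+C_k\ge2+\frac{2a}{v(a)}\ge\frac{4a^2}{\sqrt{a^3v(a)}}\ge\frac23\kappa a^2\ge\kappa L(\boldsymbol q_k)\ge\kappa(M_k-y_k).$$

The last inequality is strict for an unfinished resource. Summing over $\mathcal D$ contradicts (8). ∎

### C. $m=3$, arbitrary $r$

**Theorem 4.** Let $m=3$, $n=2r+1$ and $E_k=1$ for all $k$. Then $f^{\text{ind}}\ge f^{\text{worst},*}+1/120$. Consequently, $\rho_r\ge1+1/(80r)$.

*Proof.* Let $\bar\ell=\ell(2r/n)=(r+1)/n\le2/3$. By Lemma 1 and convexity, $f^{\text{worst},*}=r\bar\ell$. The second assertion thus follows from the first.

Let $\boldsymbol a,\boldsymbol b$ be the rows of a profile. Then $g_k:=g(\boldsymbol q_k)=1-\frac{a_k+b_k}2+\frac{a_kb_k}3$, and $\sum_kg_k=n\bar\ell+\frac13\sum_ka_kb_k$.

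Suppose $a_k,b_k\le1/4$ for some $k$, so that $g_k\ge3/4$. Take $p_k=1$ and all other probabilities equal to $(r-1)/(2r)$. Player 1 earns at least

$$r\bar\ell+\frac{r+1}{2r}(g_k-\bar\ell)\ge r\bar\ell+\frac1{24}.$$

Otherwise, after possibly swapping the rows, there is a set $\mathcal I$ of $r+1$ resources with $a_k>1/4$. Let $\beta=\sum_{k\in\mathcal I}b_k$. If $\beta\ge3/10$, the uniform $\boldsymbol p$ earns at least $r\bar\ell+\frac rn\cdot\frac\beta{12}\ge r\bar\ell+\frac1{120}$. If $\beta<3/10$, the $\boldsymbol p$ that is uniform on $\mathcal I$ earns at least

$$\frac r{r+1}\Big(r+1-\frac{r+\beta}2\Big)=r\bar\ell+\frac r{2(r+1)}\Big(\frac rn-\beta\Big)\ge r\bar\ell+\frac1{120}.\qquad∎$$

### D. $r=1$, arbitrary $m$

**Theorem 5.** Let $r=1$ and let $\boldsymbol E$ be rational.

(a) Deciding whether $f^{\text{ind}}=f^{\text{worst},*}$ is NP-hard for $m=3$, and strongly NP-hard when $m$ is part of the input. Unless P = NP, $f^{\text{ind}}$ has no fully polynomial-time approximation scheme.

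(b) For each fixed $\varepsilon>0$, a profile with value at most $(1+\varepsilon)f^{\text{ind}}$ can be found in time polynomial in $m$ and the input length.

*Proof.* (a) Take positive integers $c_1,\dots,c_n\le B$ with sum $NB$, and ask whether they can be split into $N$ groups of sum $B$. This is NP-hard for $N=2$ (Partition) and strongly NP-hard in general (3-Partition) [19].

Set $x_k=c_k/B$ and $E_k=1/\ell(x_k)$. By Lemma 1, $f^{\text{worst},*}=1$. If the groups exist, let opponent $i$ pick each resource $k$ of group $i$ with probability $x_k$. This gives $f^{\text{ind}}=1$.

Conversely, suppose $\boldsymbol Q$ has value at most $1+\delta$, where $\delta=1/(9B^2Nn)$. Then $M(\boldsymbol q_k)\ge S(\boldsymbol q_k)\ge x_k-2\delta\ge1/(2B)$ for all $k$, and $\sum_kL(\boldsymbol q_k)\le2n\delta$. The largest entry of column $k$ is at least $1/(2BN)$. By Lemma 2(b), its other entries sum to at most $3BN\,L(\boldsymbol q_k)$.

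Assign each $k$ to a row containing its largest entry. Each resulting group has

$$\sum x_k\le1+6BNn\delta+2n\delta<1+1/B.$$

By integrality, every group has $\sum c_k\le B$, and hence $\sum c_k=B$. For 3-Partition, $1/\delta$ is polynomially bounded, which gives the last assertion.

(b) Fix an integer $K\ge2$ and put $\delta=K^{-3}$. A *type* consists of a multiset $\boldsymbol b$ of *blocks* from $\{\delta,2\delta,\dots,1\}$ with total at most $K$, together with a number $\lambda\in\{0,\delta,\dots,N\}$. Its value is $G=\int_0^1e^{-\lambda t}P_{\boldsymbol b}(t)\,dt$.

A *plan* assigns a type to each resource so that all blocks fit into $N$ unit bins, and the blocks and the $\lambda$'s total at most $N$. Given a plan, regard the bins as opponents, pack the blocks, and spread the $\lambda$'s over the free space. By Lemma 2(a), this yields a profile with $g(\boldsymbol q_k)\le G_k$.

Conversely, take any profile and a column of mass $M$. By Jensen's inequality, it has $g\ge1/(1+M)$.

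- If $M>K$, use no blocks and $\lambda=M$. Then $G\le1/M\le(1+1/K)g$.
- If $M\le K$, write each entry as $a=b+c$, with $b$ a multiple of $\delta$ and $0\le c<\delta$. Use the nonzero $b$'s as blocks and the sum of the $c$'s as $\lambda$. Since $0\le(1-bt)e^{-ct}-(1-at)\le bc+c^2/2\le a\delta$, we get $G\le g+K\delta\le(1+2/K)g$.

Rounding $\lambda$ down to a multiple of $\delta$ costs a further factor of at most $e^\delta$. So some plan has $\max_kE_kG_k\le(1+\mathcal O(1/K))f^{\text{ind}}$.

There are $\mathcal O_K(N)$ types, and their values can be computed to relative accuracy $1/K$ in polynomial time. Describe a partial plan by its number of blocks of each size and its total $\lambda$. There are at most $(N/\delta+1)^{1+1/\delta}$ such states. A dynamic program over the resources minimizes $\max_kE_kG_k$ for each state. A second one, over the bins, decides which block counts can be packed. Taking $K=\Theta(1/\varepsilon)$ finishes the proof. ∎

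## IV. Numerical Results

The table evaluates Theorem 2, rounded to four decimals.

| $m=n$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $u_m$ | 0.3625 | 0.2887 | 0.2412 | 0.2077 | 0.1827 |
| $f^{\text{ind}}/f^{\text{worst},*}$ | 1.0219 | 1.0309 | 1.0343 | 1.0352 | 1.0349 |

Simpler punishments do much worse on these instances. A deterministic punishment leaves a resource empty, so its ratio is $2m/(m+1)\to2$. If all opponents pick uniformly, the ratio tends to $2(1-1/e)\approx1.264$.

## V. Conclusions

Under fair reward allocation, the threat point of a player never exceeds the worst-case value of [1] by more than $3.64\%$, and it can exceed it by more than $3.52\%$. The largest relative gap decays like $1/r$, and deciding whether the gap vanishes is NP-hard already for three players. The exact value of $\sup_r\rho_r$ remains open, as does the existence of an approximation scheme for fixed $r\ge2$.

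## Appendix A: Proof of Lemma 3

Suppose the conclusion fails, so that

$$\sum_i\phi_i(\kappa c_i-1)\ge\kappa(1-u)+2.\tag{14}$$

Then $\kappa u>1$. We will show $2g(\boldsymbol a)<1+u$, which contradicts $S(\boldsymbol a)\le1-u$. For $t\in(0,1]$, define

$$b=\min\{u,\tfrac14\},\qquad w=bt,\qquad\gamma=\frac u{b(\kappa u-1)},\qquad z=\gamma\big(\kappa(1-u)+2\big).$$

**Claim.** For $c\in(0,u]$ and $\phi\in[0,1]$,

$$1-\phi ct\le(1-w)^{\gamma\phi(\kappa c-1)}\exp\big(\tfrac18\ln^2(1-w)\big).$$

The exponential factor can be omitted if $\phi=1$.

*Proof.* Hoeffding's lemma [20] for a Bernoulli variable states that

$$1-\theta v\le(1-v)^\theta\exp\big(\tfrac18\ln^2(1-v)\big)\quad\text{for }\theta\in[0,1],\ v\in[0,1).\tag{15}$$

If $c>b$, put $\theta=\phi c/b$. Since $c/(\kappa c-1)\ge u/(\kappa u-1)$, we have $\theta\ge\gamma\phi(\kappa c-1)$. Use (15) with $v=w$ when $\theta<1$. Use Bernoulli's inequality $1-\theta w\le(1-w)^\theta$ when $\theta\ge1$, which includes the case $\phi=1$.

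If $c\le b$, then by (15) with $\theta=\phi$ and $v=ct\le w$, it suffices to prove $1-ct\le(1-w)^{\gamma(\kappa c-1)}$. This is trivial when $\kappa c\le1$, so let $\kappa c>1$. The function $-(1-w)\ln(1-w)/w$ is decreasing, so

$$-\frac{(1-w)\ln(1-w)}w\ge3\ln\frac43>0.86>\frac{47}{55}\ge1-\frac1{\kappa b}.$$

Combining this with concavity of the logarithm gives

$$\ln(1-ct)\le\ln(1-w)+\frac{(b-c)t}{1-w}\le\frac{\kappa c-1}{\kappa b-1}\ln(1-w).$$

Since $\gamma\le1/(\kappa b-1)$, the claim follows. ∎

Multiplying these bounds and using (14) gives $P_{\boldsymbol a}(t)\le(1-w)^z\exp(\frac14\ln^2(1-w))$. We have $\ln^2(1-w)\le w^2/(1-w)\le1/12$, and $e^v\le1+1.04v$ on $[0,1/48]$. Hence

$$P_{\boldsymbol a}(t)\le(1-bt)^z+0.26\,b^2t^2(1-bt)^{z-1}.\tag{16}$$

**Case 1: $u\le1/4$.** Here $b=u$. Put $\nu=z+1=57/(55u-2)$. Then $(z-1)u=\nu u-2u\ge\frac{57}{47}-\frac12>0.7$. Also,

$$\int_0^1t^2e^{-0.7t}dt\le\frac13-\frac{0.7}4+\frac{0.7^2}{10}-\frac{0.7^3}{36}+\frac{0.7^4}{168}<\frac15.$$

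Since $0.26/5<1/19$, integrating (16) gives

$$u\,g(\boldsymbol a)\le\frac{1-(1-u)^\nu}\nu+\frac{u^3}{19}.$$

The tangent at $v=\ln4$ gives $1-e^{-v}\le c_0+v/4$, where $c_0=(3-\ln4)/4=0.403426\ldots$. Apply this with $v=-\nu\ln(1-u)$ to get

$$u\Big(\frac{1+u}2-g(\boldsymbol a)\Big)\ge H(u):=\frac{u(1+u)}2+\frac{\ln(1-u)}4-c_0\frac{55u-2}{57}-\frac{u^3}{19}.$$

Direct evaluation gives $H(1/5)>9\times10^{-5}$ and $|H'(1/5)|<0.0081$. On $[0,1/4]$, we have $H''\ge1-\frac49-\frac3{38}>0.47$. Therefore

$$H(u)\ge9\times10^{-5}-\frac{0.0081^2}{0.94}>0.$$

**Case 2: $u>1/4$.** Here $b=1/4$. Put $v=\kappa u-1>47/8$ and $\rho=57/55$. Then

$$\zeta:=\frac z4=1+\frac\rho v-\frac v\kappa\in(0,1).$$

By (16), $2g(\boldsymbol a)\le\Gamma(\zeta)$, where

$$\Gamma(\zeta)=\int_0^1\Big[2(1-t/4)^{4\zeta}+0.0325\,t^2(1-t/4)^{4\zeta-1}\Big]dt.$$

This function is convex, and

$$\Gamma(0)\le2+0.0325\cdot\tfrac49<2.015,$$

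$$\Gamma(\tfrac34)=\tfrac{175}{128}+0.0325\cdot\tfrac{53}{240}<1.3744,\qquad\Gamma(1)=\tfrac{781}{640}+0.0325\cdot\tfrac{347}{1920}<1.2262.$$

Hence $\Gamma(\zeta)\le2.015-0.85\zeta$ on $[0,3/4]$, and $\Gamma(\zeta)\le1.819-0.5928\zeta$ on $[3/4,1]$. For $\sigma\in(0,1)$, the AM–GM inequality gives

$$1+u+\sigma\zeta=\rho+\sigma+\frac{(1-\sigma)v}\kappa+\frac{\sigma\rho}v\ge\rho+\sigma+2\sqrt{\sigma(1-\sigma)\rho/\kappa}.$$

The right side exceeds $2.024$ for $\sigma=0.85$, and exceeds $1.8199$ for $\sigma=0.5928$. So $\Gamma(\zeta)<1+u$ in both ranges. ∎

## Appendix B: Proof of Lemma 4

Let $A=\int_0^1e^{-\mu t}dt$ and $B=\int_0^1te^{-\mu t}dt$. We first show

$$\frac{2A-1}{2B}\le1-\frac\mu3-\frac{5\mu^2}{36},\qquad\frac1{2B}\ge1+\frac{2\mu}3+\frac{7\mu^2}{36}.\tag{17}$$

Multiply each inequality by $2Be^\mu$, and use

$$e^\mu A=\sum_{i\ge0}\frac{\mu^i}{(i+1)!},\qquad e^\mu B=\sum_{i\ge0}\frac{\mu^i}{(i+2)!}.$$

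In each inequality, subtract the side claimed to be smaller from the other. The coefficient of $\mu^i/(i+2)!$ vanishes for $i=0,1$. For $i\ge2$ it equals, respectively,

$$\frac{(i+2)(13i-35)}{18}+2\qquad\text{and}\qquad\frac{(i+2)(11i-13)}{18}-2.$$

Both are nonnegative, which proves (17).

The hypothesis and Lemma 2(a) give $(1+u)/2\le g(\boldsymbol a)\le A-a_1B$. By (17),

$$0\le a_1\le1-\frac\mu3-\frac{5\mu^2}{36}-u\Big(1+\frac{2\mu}3+\frac{7\mu^2}{36}\Big).$$

In particular $\mu<2$. Substituting this bound on $a_1$ and applying AM–GM to the terms containing $u$ gives

$$\kappa(a_1+\mu-1+u)-\frac\mu u\le\kappa\Big(\frac{2\mu}3-\frac{5\mu^2}{36}\Big)-2\mu\sqrt{\kappa\Big(\frac23+\frac{7\mu}{36}\Big)}.$$

The concave function $2\sqrt{\kappa(2/3+7\mu/36)}$ exceeds $8.56+1.1\mu$ at $\mu=0$ and $\mu=2$, and hence on $[0,2]$. The right side above is therefore at most

$$9.78\mu-4.91\mu^2\le\frac{9.78^2}{19.64}<5.\qquad∎$$

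## References

[1] M. Wijewardena and M. J. Neely, "Multi-player resource-sharing games with fair reward allocation," arXiv:2402.05300, 2024.

[2] W. G. Madow, "On the theory of systematic sampling, II," *Ann. Math. Statist.*, vol. 20, 1949.

[3] D. Fudenberg and E. Maskin, "The folk theorem in repeated games with discounting or with incomplete information," *Econometrica*, vol. 54, 1986.

[4] B. von Stengel and D. Koller, "Team-maxmin equilibria," *Games Econ. Behav.*, vol. 21, 1997.

[5] N. Basilico, A. Celli, G. De Nittis, and N. Gatti, "Team-maxmin equilibrium: Efficiency bounds and algorithms," in *Proc. AAAI*, 2017.

[6] L. J. Schulman and U. V. Vazirani, "The duality gap for two-team zero-sum games," *Games Econ. Behav.*, vol. 115, 2019.

[7] E. Orzech and M. Rinard, "Correlated vs. uncorrelated randomness in adversarial congestion team games," arXiv:2308.08047, 2023.

[8] A. X. Jiang, A. D. Procaccia, Y. Qian, N. Shah, and M. Tambe, "Defender (mis)coordination in security games," in *Proc. IJCAI*, 2013.

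[9] G. Piliouras, I. Gemp, S. Liu, and L. Marris, "Paradoxes of game theoretic equilibria and price of anarchy," arXiv:2607.11752, 2026.

[10] C. Borgs, J. Chayes, N. Immorlica, A. T. Kalai, V. Mirrokni, and C. Papadimitriou, "The myth of the folk theorem," in *Proc. STOC*, 2008.

[11] K. A. Hansen, T. D. Hansen, P. B. Miltersen, and T. B. Sørensen, "Approximability and parameterized complexity of minmax values," arXiv:0806.4344, 2008.

[12] W. Hoeffding, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 27, 1956.

[13] H. J. Ryser, "Combinatorial properties of matrices of zeros and ones," *Canad. J. Math.*, vol. 9, 1957.

[14] R. McNaughton, "Scheduling with deadlines and loss functions," *Management Sci.*, vol. 6, 1959.

[15] A. J. Walker, "An efficient method for generating discrete random variables with general distributions," *ACM Trans. Math. Softw.*, vol. 3, 1977.

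[16] S. P. Fekete and J. Schepers, "New classes of fast lower bounds for bin packing problems," *Math. Program.*, vol. 91, 2001.

[17] C. Daskalakis and C. H. Papadimitriou, "Approximate Nash equilibria in anonymous games," *J. Econ. Theory*, vol. 156, 2015.

[18] D. S. Hochbaum and D. B. Shmoys, "Using dual approximation algorithms for scheduling problems: Theoretical and practical results," *J. ACM*, vol. 34, 1987.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
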